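# A Lower Bound for Quasi-Bayesian Non-Negative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an $n\times n$ matrix with $r$ bounded non-negative factors, Alquier and Guedj bounded the risk of quasi-Bayesian non-negative matrix factorization by a multiple of $nr\log n$. Spectral estimators achieve $nr$. We prove that the logarithm cannot be removed. For every prior in their class that satisfies a mild continuity condition, and every $r\ge2$, the worst-case squared bias is at least of order $\min(nr\log n,n^2)$. The bound also holds for the untempered posterior. For the inverse gamma hyperprior, which their theorem excludes, we find the exact order $nr\log n+K^{6/5}n^{2/5}$ when $K$ factors are fitted and $2\le r\le n/\log n$.

## 1 Introduction

In non-negative matrix factorization (NMF), a data matrix is approximated by a product $UV^\top$ of two thin matrices with non-negative entries (Lee and Seung, 1999). Bayesian versions usually draw the entries of $U$ and $V$ independently (Cemgil, 2009; Schmidt et al., 2009). A random scale attached to each column allows superfluous factors to be switched off (Tan and Févotte, 2013).

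Alquier and Guedj (2017) proved an oracle inequality for the mean of the resulting quasi-posterior. For an $n\times n$ matrix with $r$ bounded factors, it gives a risk of order at most $nr\log n$, without knowledge of $r$. Thresholding the singular values gives $nr$, also without knowledge of $r$ (Bunea et al., 2011).

There are reasons to suspect that the extra logarithm comes from the proof. Localization removes such factors from PAC-Bayesian bounds in many models (Catoni, 2007; Khribch and Alquier, 2024). For NMF in fixed dimension and at a fixed true matrix, the Bayesian generalization error carries no logarithm (Hayashi and Watanabe, 2017; Hayashi et al., 2026). In the related problem of signed matrix completion, simulations led Mai (2021) to suggest that the logarithm is an artifact. On the other hand, some priors do lose logarithms in function estimation (Castillo, 2008; Gao and Zhou, 2016). We know of no such result for NMF.

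We show that the logarithm is real for NMF, whether the prior has light or heavy tails. The cause is non-negativity. Some non-negative matrices of rank $2k$ are very close to rank $k$, yet their additional non-negative factors cannot be correspondingly small. The prior penalizes these matrices so heavily that the estimator is biased by more than the noise level. Comparing prior masses is a classical route to lower bounds (Castillo, 2008). Our contributions are the family of matrices and an estimate of its prior mass that holds for any number $K\le n$ of fitted factors.

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 discusses their consequences and limits. All proofs are in Section 5.

## 2 Notation

We write $s_1(Z)\ge s_2(Z)\ge\cdots$ for the singular values of a matrix $Z$, $\|Z\|$ for its operator norm and $\|Z\|_F$ for its Frobenius norm. We also use the norm and the approximate rank
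$$\|Z\|_{(k)}=\Big(\sum_{j\le k}s_j(Z)^2\Big)^{1/2},\qquad \operatorname{rk}_t(Z)=\#\{j:s_j(Z)>t\}.$$
Since $\operatorname{rk}_t(Z)$ is the least rank of a matrix within operator distance $t$ of $Z$,
$$\operatorname{rk}_{t+t'}(Z+Z')\le\operatorname{rk}_t(Z)+\operatorname{rk}_{t'}(Z'),\qquad \operatorname{rk}_{tt'}(ZZ')\le\operatorname{rk}_t(Z)+\operatorname{rk}_{t'}(Z').\tag{1}$$
Moreover,
$$\operatorname{rk}_t(Z)\le\|Z\|_{(k)}^2/t^2\quad\text{whenever the right side is less than }k.\tag{2}$$
Suppose that $Z$ has $l$ columns and that at most $j$ of its $l$ singular values are $\le t$. Inverting the others gives a *truncated inverse* $Z^-$, with $\|Z^-\|\le1/t$ and $\operatorname{rank}(\mathrm{Id}-Z^-Z)\le j$. The Kullback–Leibler divergence is denoted by $\mathcal K$.

### 2.1 Model

We observe the $n\times n$ matrix
$$Y=M+\mathcal E,$$
where the entries of $\mathcal E$ are independent $\mathcal N(0,1)$ variables. This noise satisfies the assumption of Alquier and Guedj. The parameter sets are
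$$\mathcal M_r(L)=\{U^0V^{0\top}:\ U^0,V^0\in[0,L]^{n\times r}\}.$$

### 2.2 Prior

Fix $2\le K\le n$, a density $f$ on $\mathbb R_+$ and a law $H$ on $\mathbb R_+^K$. Under the prior $\pi$,
$$U=\widetilde U\operatorname{Diag}(\gamma),\qquad V=\widetilde V\operatorname{Diag}(\gamma),\qquad X=UV^\top.$$
Here $\gamma\sim H$, and the entries of the $n\times K$ matrices $\widetilde U,\widetilde V$ are i.i.d. with density $f$, independently of $\gamma$.

**C1.** We have $S_f:=1\vee\int x^2f(x)\,dx<\infty$, and $f$ is bounded away from zero on $(0,2\theta]$ for some $\theta\in(0,1/2]$.

**C2.** The scales $\gamma_\ell$ are i.i.d. with a density $h$. For some $\alpha,\beta,\delta>0$, we have $\int_1^2h\ge\delta$, and $\int_0^xh\ge\alpha x^\beta$ for all small $x>0$.

These two conditions are equivalent to the assumptions that Alquier and Guedj place on the prior. We add one more.

**C3.** For some $\tau>0$ and $C<\infty$, every interval $I$ satisfies $\int_If\le C|I|^\tau$.

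Condition C3 holds whenever $f\in L^p$ for some $p>1$. It therefore holds for all their examples: exponential, gamma of any shape, truncated Gaussian, and $f(x)\propto(1+x)^{-\zeta}$. In the last case C1 requires $\zeta>3$.

### 2.3 Quasi-posterior and estimator

For $\lambda>0$, set
$$d\widehat\rho_\lambda\propto\exp(-\lambda\|Y-X\|_F^2)\,d\pi,\qquad \widehat M_\lambda=\int X\,d\widehat\rho_\lambda .$$
Alquier and Guedj take $\lambda=1/4$, and $\lambda=1/2$ gives the ordinary posterior. The worst-case bias and risk are
$$b_r(L)=\sup_{M\in\mathcal M_r(L)}\|\mathbb E\widehat M_\lambda-M\|_F,\qquad \mathcal R_r(L)=\sup_{M\in\mathcal M_r(L)}\mathbb E\|\widehat M_\lambda-M\|_F^2 .$$
They satisfy $\mathcal R_r(L)\ge b_r(L)^2$.

## 3 A lower bound

**Theorem 1.** *Assume C1, C2 and C3, and fix $0<\lambda\le1/2$. There are $c>0$ and $n_0$, depending only on $(f,h,\lambda)$, such that for $n\ge n_0$ and $2\le r\le K\le n$,*
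$$b_r(1)^2\ge c\min(nr\log n,\ n^2).\tag{3}$$
*Suppose in addition that*
$$\int_x^{2x}h\ge\delta x^{-\beta}\quad\text{for all }x\ge1.\tag{4}$$
*Then $b_r(L)^2\ge c\min(nr\log(nL),\,n^2)$ for all $L\ge1$.*

Corollary 1 of Alquier and Guedj gives $\mathcal R_r(1)\le Cnr\log n$ when $\lambda=1/4$ and $\inf_{(0,2]}f>0$. It gives $\mathcal R_r(L)\le Cnr\log(nL)$ when $f(x)\propto(1+x)^{-\zeta}$. We obtain matching bounds.

**Corollary 1.** *Assume C1, C2 and C3. Let $\lambda=1/4$, $n\ge n_0$ and $2\le r\le K\le n$. If $\inf_{(0,2]}f>0$ and $r\log n\le n$, then*
$$\mathcal R_r(1)\asymp nr\log n .$$
*If $f(x)\propto(1+x)^{-\zeta}$ and (4) holds, then $\mathcal R_r(L)\asymp nr\log(nL)$ whenever $L\ge1$ and $r\log(nL)\le n$.*

Here is the idea, stated informally for $r=2$. The matrices
$$\begin{pmatrix}1&t\\t&t^2\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&t\\t&0\end{pmatrix}$$
are at distance $t^2$, and the first has rank one. With signs allowed, a second factor of size $t^2$ turns one into the other. With non-negative factors, the zero forces the two entries $t$ to come from different factors. This is the fooling-set argument for non-negative rank (see Yannakakis, 1991). The second factor thus has size at least $t$.

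Now replace the entries by large blocks, with $t^2$ slightly above the noise level. Both factors are far above that level, but their sum has almost rank one. They must therefore be nearly aligned, which has probability $e^{-cn\log n}$ for independent factors. The quasi-posterior prefers to accept a squared error of order $n\log n$.

This mechanism does not depend on the independence of the scales.

**Theorem 2.** *Assume C1 and C3, and fix $0<\lambda\le1/2$. Let $2\le r\le K\le n$. Let $H$ be any law, possibly depending on $n$, $K$ and $r$, such that for each integer $1\le k\le r/2$,*
$$H\big(k\text{ of the scales lie in }[1,2]\text{ and the others in }[0,1/n]\big)\ge e^{-nk}.$$
*Then (3) holds for $n\ge n_0$, with $c$ and $n_0$ depending only on $(f,\lambda)$.*

This covers, for example, a uniform prior on the number of active factors, with active scales drawn from a fixed positive density.

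Alquier and Guedj point out that the popular inverse gamma hyperprior violates C2. The next result shows that this has a polynomial cost when $K$ is large.

**Theorem 3.** *Assume C1, C3 and $\inf_{(0,2]}f>0$. Let the scales be i.i.d. with a fixed inverse gamma distribution, and let $\lambda=1/4$. For $n\ge n_0$ and $2\le K\le n$, the risk at $M=0$ is of exact order $K^{6/5}n^{2/5}$. If $2\le r\le K$ and $r\log n\le n$, then*
$$\mathcal R_r(1)\asymp nr\log n+K^{6/5}n^{2/5}.$$

## 4 Consequences for Bayesian NMF

The lower bounds concern the exact quasi-posterior mean, so a more accurate sampler cannot remove them. By Jensen's inequality, they also apply to a single draw from $\widehat\rho_\lambda$.

Under C2, taking $K=n$ does not change the worst-case rate. With a fixed inverse gamma hyperprior and bounded $r$, the rate deteriorates once $K\gg\sqrt n(\log n)^{5/6}$, and it equals $n^{8/5}$ at $K=n$.

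The hard matrices depend on $n$, so there is no conflict with the pointwise results quoted in the introduction. Nor do we exclude log-free rates for priors of a different form, such as those Gao et al. (2020) use in structured linear models.

We treat square matrices and Gaussian noise, which suffices to show that the oracle inequality cannot be improved in general. We do not treat $r=1$, $\lambda>1/2$ or signed factors. For $r\gg n/\log n$, the lower bound $n^2$ no longer matches the upper bound. We have not optimized the constants, and the value of $n_0$ produced by the proof is very large.

## 5 Proofs

### 5.1 From the free energy to the bias

Define the free energy
$$\Phi_\pi(M)=-\mathbb E\log\int\exp\big\{-\lambda\|X-M\|_F^2+2\lambda\langle\mathcal E,X-M\rangle_F\big\}\,d\pi .$$
Put $\sigma^2=1/(2\lambda)\ge1$, and let $\mathcal E^+$ have i.i.d. $\mathcal N(0,\sigma^2)$ entries. Let $\mathbb P_M$ be the law of $M+\mathcal E^+$. For a prior $\pi'$, let $\mathbb P_{\pi'}=\int\mathbb P_X\,d\pi'$.

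**Lemma 5.1.**

*(a) If $\|\mathbb E\widehat M_\lambda-M\|_F\le b$ for every $M$ in the segment $[M^0,M^1]$, then*
$$|\Phi_\pi(M^1)-\Phi_\pi(M^0)|\le b\,\|M^1-M^0\|_F .$$

*(b) For every probability measure $\rho$,*
$$\Phi_\pi(M)\le\lambda\int\|X-M\|_F^2\,d\rho+\mathcal K(\rho,\pi).$$

*(c) Let $g$ be a function of the parameters with $0\le g\le\langle G,X\rangle_F$ for a fixed matrix $G$. Put $p=\int e^{-g}d\pi$ and $d\pi'=p^{-1}e^{-g}d\pi$. Then*
$$\Phi_\pi(M)\ge\log(1/p)-\langle G,\mathbb E\widehat M_\lambda\rangle_F+\mathcal K(\mathbb P_M,\mathbb P_{\pi'}).$$

*Proof.* Let $\phi(y)=-\log\int e^{-\lambda\|y-X\|_F^2}d\pi$, so that $\Phi_\pi(M)=\mathbb E\phi(M+\mathcal E)-\lambda n^2$. Differentiation gives the classical identity (Brown, 1971)
$$\nabla\phi(y)=2\lambda\big(y-\widehat M_\lambda(y)\big).$$
Also $\phi(y)=\lambda\int\|y-X\|_F^2\,d\widehat\rho_\lambda+\mathcal K(\widehat\rho_\lambda,\pi)\ge\lambda\|y-\widehat M_\lambda(y)\|_F^2$. Since $\phi$ grows at most quadratically, its gradient grows at most linearly, and we may differentiate under the expectation. Thus $\nabla\Phi_\pi(M)=2\lambda(M-\mathbb E\widehat M_\lambda)$, which proves (a).

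Part (b) follows from Jensen's inequality and $\mathbb E\mathcal E=0$.

For (c), the inequality $\int e^{-g}d\widehat\rho_\lambda\ge\exp(-\langle G,\widehat M_\lambda\rangle_F)$ yields
$$\Phi_\pi(M)\ge\log(1/p)-\langle G,\mathbb E\widehat M_\lambda\rangle_F+\Phi_{\pi'}(M).$$
Now $\Phi_{\pi'}(M)$ is the expectation of a concave function of $\mathcal E$. Adding independent centred noise, so that $\mathcal E$ becomes $\mathcal E^+$, can only decrease it. After this change, the integral is the likelihood ratio $d\mathbb P_{\pi'}/d\mathbb P_M$ at $M+\mathcal E^+$. Hence $\Phi_{\pi'}(M)\ge\mathcal K(\mathbb P_M,\mathbb P_{\pi'})$. ∎

In Section 5.2 we construct a short segment $[M^0,M^1]$. Section 5.3 bounds $\Phi_\pi(M^0)$ from above. Sections 5.4 and 5.5 give a larger lower bound on $\Phi_\pi(M^1)$. The term $\log(1/p)$, which measures the cost of switching off unused factors, appears in both bounds and cancels in Section 5.6.

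### 5.2 A parametric family of matrices

Let $L\ge1$. Let $k=1$, or $k=q^2+q+1$ with $q\in\{2,4,8,\dots\}$. We call these values *admissible*; consecutive ones have ratio at most $7$. Put
$$Q=nL^4,\qquad\Lambda=\log Q,\qquad\Delta=\sqrt{n\Lambda},$$
and assume
$$2k\le r,\qquad k\Lambda\le c_*n.\tag{5}$$

The constants are chosen in the following order.

1. A numerical constant $\kappa\le1/8$ is fixed in the proof of Lemma 5.7, and $\varepsilon=\kappa^2/400$.
2. A constant $\eta\le1/20$, depending only on $(\tau,\lambda)$, is fixed in Section 5.6.
3. The constant $c_*\le1$ is taken small enough.
4. Finally, $n_0$ is taken large enough, and we assume $n\ge n_0$.

The letters $C,c$ denote constants that may depend on $f,h,\lambda,\kappa,\eta$, but not on $c_*,n,k,K,L$. Note that $k/n\le1/\log n$.

Split $\{1,\dots,n\}$ into consecutive blocks $I_1,I_2,I_3$ with
$$|I_2|=|I_3|=n':=k\lfloor\eta n/k\rfloor\in[\eta n/2,\eta n],\qquad |I_1|=m:=n-2n'\ge0.9n .$$
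Numerical subscripts on $X,M,W,U,V$ refer to these blocks. Thus $X_{12}$ is a block of $X$, and $U_{1S}$ consists of the rows of $U$ in $I_1$ and the columns in $S$.

If $k=1$, let $N=(1)$. Otherwise let $N$ be the $k\times k$ incidence matrix of a projective plane of order $q$, so that $NN^\top=q\,\mathrm{Id}+\mathbf 1\mathbf 1^\top$. In both cases,
$$s_k(N)^2\ge\sqrt k/2,\qquad\|NN^\top\|_F^2\le3k^2,\qquad\|N\|_F^2\le2k^{3/2}.$$
Let $\Omega=\sqrt{k/n'}\,(\mathrm{Id}_k\otimes\mathbf 1_{n'/k})$. This is a non-negative $n'\times k$ matrix with orthonormal columns. Define $D=\Delta^{1/2}k^{-1/4}\Omega N$. Then
$$s_k(\Omega^\top DD^\top\Omega)\ge\Delta/2,\qquad\|DD^\top\|_F^2\le3k\Delta^2,\qquad\|D\|_F^2\le2k\Delta.\tag{6}$$
The squared entries of $D$ are at most $\Delta\sqrt k/n'\le2\sqrt{c_*}/\eta\le\theta^2$.

For $A,B\in[\theta L/2,\theta L]^{m\times k}$ and $t\in[0,1]$, set
$$M^t=\begin{pmatrix}AB^\top&AD^\top&0\\DB^\top&(1-t)DD^\top&0\\0&0&0\end{pmatrix}
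=\begin{pmatrix}A\\(1-t)D\\0\end{pmatrix}\begin{pmatrix}B\\D\\0\end{pmatrix}^{\!\top}+\begin{pmatrix}0\\tD\\0\end{pmatrix}\begin{pmatrix}B\\0\\0\end{pmatrix}^{\!\top}.$$
Consequently,
$$[M^0,M^1]\subset\mathcal M_r(L),\qquad\|M^1-M^0\|_F^2\le3nk\Lambda.\tag{7}$$
We write $M^0=U^0V^{0\top}$, where $U^0$ has blocks $A,D,0$ and $V^0$ has blocks $B,D,0$.

### 5.3 Upper bound for the free energy

Let $\mu=\frac12\int xf(x)\,dx$. Let $R$ be the set of $\ell\le K$ for which the average of the entries of $\widetilde U_{3\ell}$, or that of $\widetilde V_{3\ell}$, is below $\mu$. Chernoff's bound and the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give
$$\bar q:=\pi(\ell\in R)\le2e^{-c_1n'},\qquad c_1=\mu^2/(2S_f).\tag{8}$$

For $T\ge0$, take
$$g=T\sum_{\ell\notin R}\gamma_\ell^2,$$
and define $p$ and $\pi'$ as in Lemma 5.1(c). We have $g\le\langle G,X\rangle_F$, where $G$ equals $T/(\mu n')^2$ on the block $(3,3)$ and vanishes elsewhere. Under $\pi'$, the entries of $\widetilde U_1$ and $\widetilde V_1$ are still i.i.d. with density $f$, and independent of $\gamma$ and of the other rows.

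We treat three cases together:

- (i) the setting of Theorem 1, with $L=1$ or with (4);
- (ii) the setting of Theorem 2, with $L=1$;
- (iii) the setting of Theorem 3, with $L=1$ and $K^{6/5}n^{2/5}\le nk\Lambda$.

**Lemma 5.2.** *In each case there is $T\le Cn\sqrt{nk\Lambda}$ such that*
$$\pi'\big(|R|>4nk\Lambda/(c_1n')\big)\le e^{-nk\Lambda}.\tag{9}$$
*Moreover, after relabelling the factors, there is a law $\nu$ for $\gamma$ under which $\gamma_1,\dots,\gamma_k\in[L,2L]$ and, with $\Sigma=\sum_{\ell>k}\gamma_\ell^2$,*
$$\mathcal K(\nu,H)+n^2S_f^2\,\mathbb E_\nu\Sigma^2\le\log(1/p)+Cnk.\tag{10}$$

*Proof.* For (9), it suffices that the events $\{\ell\in R\}$ be independent under $\pi'$, each with probability at most $e^{-c_1n'/2}$. A union bound then gives $2^Ke^{-2nk\Lambda}\le e^{-nk\Lambda}$.

In case (ii), take $T=0$, so that $p=1$ and (8) applies. For one choice of the $k$ active indices, the event in Theorem 2 has probability at least $n^{-k}e^{-nk}$. Let $\nu$ be $H$ conditioned on that event. Then $\Sigma\le1/n$, and (10) follows.

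In cases (i) and (iii), take $T=C_*n\sqrt{nk\Lambda}\le C_*n^2$, with $C_*$ a large constant, and put
$$\chi(T)=\int e^{-Tx^2}h(x)\,dx .$$
For every $x>0$,
$$e^{-Tx^2}\int_0^xh\le\chi(T)\le e^{-Tx^2}+\int_0^xh .$$
In case (i), the choice $x=T^{-1/2}$ gives $\log(1/\chi(T))\le C\log n$ once $n\ge C_*$. For an inverse gamma density, $-\log\int_0^xh\asymp1/x$ near zero. The choice $x=T^{-1/3}$ then gives, for large $T$,
$$cT^{1/3}\le\log(1/\chi(T))\le CT^{1/3}.\tag{11}$$
In case (iii) we also have $KT^{1/3}\le C_*^{1/3}nk\Lambda$. So in both cases $\log(1/\chi(T))=o(n)$, and a large enough $C_*$ ensures that
$$\chi(T)^K\ge2\exp\{-T^2/(n^2S_f^2)\}.\tag{12}$$

The factors are independent under $\pi'$, and $p=p_1^K$ with
$$p_1=(1-\bar q)\chi(T)+\bar q\in[\chi(T),2\chi(T)].$$
Hence $\pi'(\ell\in R)=\bar q/p_1\le e^{-c_1n'/2}$, which proves (9).

Under $\nu$, draw the first $k$ scales from $h$ conditioned on $[L,2L]$. Independently, give the others a density proportional to $e^{-n^2S_f^2\Sigma^2}$ with respect to their prior. Distinguishing whether $\Sigma\le T/(n^2S_f^2)$ or not, we get
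$$e^{-T\Sigma}\le e^{-n^2S_f^2\Sigma^2}+e^{-T^2/(n^2S_f^2)}.$$
By (12), $\mathbb E_He^{-n^2S_f^2\Sigma^2}\ge\chi(T)^K/2\ge2^{-K-1}p$. The left side of (10) therefore equals
$$-k\log\int_L^{2L}h-\log\mathbb E_He^{-n^2S_f^2\Sigma^2}\le Ck\Lambda+(K+1)\log2+\log(1/p).$$
Since $k\Lambda\le n$ and $K\le n$, this proves (10). ∎

From now on, $T$, $p$ and $\pi'$ are those of Lemma 5.2.

**Lemma 5.3.** *For every $(A,B)$,*
$$\Phi_\pi(M^0)\le\log(1/p)+(m+4\eta n)k\Lambda+Cnk .$$

*Proof.* We apply Lemma 5.1(b) with the following $\rho$. Draw $\gamma\sim\nu$, and draw the columns $\ell>k$ from the prior given $\gamma$. Make the entries of the first $k$ columns of $U$ independent and uniform on
$$\Big[U^0_{i\ell}-\tfrac1{L\sqrt n},\,U^0_{i\ell}+\tfrac1{L\sqrt n}\Big]\ \text{ if }i\in I_1,\qquad\Big[U^0_{i\ell},\,U^0_{i\ell}+\tfrac1{Ln}\Big]\ \text{ otherwise}.$$
Do the same, independently, for $V$.

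These intervals lie in $[0,2\theta L]$, where the conditional prior density is at least $c/L$ by C1. Each of the $2mk$ entries of the first kind contributes at most $\Lambda/2+C$ to $\mathcal K(\rho,\pi)$. Each of the other entries, of which there are at most $4\eta nk$, contributes at most $\Lambda+C$.

Write $X=X'+X''$, where $X'$ collects the first $k$ factors. Each entry of $X'-M^0$ has variance at most $Ck/n$ and mean at most $Ck/n$ in absolute value. Hence $\int\|X'-M^0\|_F^2\,d\rho\le Cnk$. Minkowski's inequality gives
$$\mathbb E\big(\|X''\|_F^2\mid\gamma\big)\le n^2S_f^2\Sigma^2.\tag{13}$$
Since $2\lambda\le1$, the result follows from (10). ∎

### 5.4 Three probabilistic lemmas

The first lemma is a crude form of known small-ball estimates (Rudelson and Vershynin, 2015; Nguyen, 2018). We prove it because our densities may be unbounded.

**Lemma 5.4.** *Let $Z$ be an $m\times l$ matrix with independent entries, each of which falls in any interval $I$ with probability at most $C|I|^\tau$. Let $\Pi$ be a fixed orthogonal projection of $\mathbb R^m$ with kernel of dimension $d$, and let $0<t\le1$.*

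*(a) If $d\le m/2$, each column $x$ of $Z$ satisfies $\mathbb P(\|\Pi x\|\le t\sqrt m)\le C^mt^{\tau(m-d)}$.*

*(b) If $d+l\le m/2$, the probability that $\Pi Z$ has at least $j$ singular values $\le t\sqrt m$ is at most $C^{ml}t^{\tau mj/4}$.*

*Proof.* (a) Write $\Pi=EE^\top$, where $E$ has $m-d$ orthonormal columns. By the Cauchy–Binet formula, some set $J$ of $m-d$ rows satisfies $|\det E_J|\ge2^{-m/2}$. Given the coordinates of $x$ outside $J$, the event confines $x_J$ to an ellipsoid $\{\|E_J^\top x_J-y\|\le t\sqrt m\}$.

Consider a grid of cubes of side $t$. The cubes that meet this ellipsoid lie in the ellipsoid of twice the radius, whose volume is at most $C^mt^{m-d}$. There are thus at most $C^m$ of them, and each has probability at most $(Ct^\tau)^{m-d}$.

(b) On the event, there is an $l\times j$ matrix $E$ with orthonormal columns such that $\|\Pi ZE\|\le t\sqrt m$. Some set $J$ of $j$ rows satisfies $|\det E_J|\ge2^{-l/2}$. Let $\Pi_J$ be the orthogonal projection whose kernel is spanned by $\ker\Pi$ and the columns of $Z$ outside $J$. Then $\Pi_JZ_JE_J=\Pi_J\Pi ZE$. So the columns of $\Pi_JZ_J$ span a $j$-dimensional volume of at most $2^{l/2}(t\sqrt m)^j$.

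For fixed $J$, this volume is a product $d_1\cdots d_j$. Here $d_i$ is the distance from the $i$-th column of $Z_J$ to the span of $\ker\Pi_J$ and the preceding columns. By (a), conditionally on these, $\mathbb P(d_i\le u\sqrt m)\le C^mu^{\tau m/2}$ for $u\le1$. The conditional mean of $(d_i/\sqrt m)^{-\tau m/4}$ is therefore at most $2C^m$. Markov's inequality and a union bound over $J$ give the bound $2^l(2C^m)^j(2^{l/2}t^j)^{\tau m/4}$. ∎

The second lemma deals with heavy tails. We write $\|z\|_0$ for the number of non-zero coordinates of $z$.

**Lemma 5.5.** *Let $x\in\mathbb R_+^m$ have i.i.d. coordinates with density $f$. There is a decomposition $x=z+e$ into non-negative vectors, depending only on $x$, such that*
$$\|e\|\le\sqrt n\,Q^\kappa\qquad\text{and}\qquad\mathbb E\,Q^{\kappa\|z\|_0/2}\le2 .$$

*Proof.* For $0\le j\le J:=\lceil\log_2Q\rceil$, let $N_j=\#\{i:x_i>2^j\}$. Call $j$ *overloaded* if $N_j>nQ^\kappa4^{-j}$. If $j$ is the first overloaded level, let $z$ keep the coordinates of $x$ that exceed $2^j$. If no level is overloaded, let $z=0$; in this case $N_J=0$. In both cases,
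$$\|e\|^2\le n+4JnQ^\kappa\le nQ^{2\kappa}.$$
For an integer $s>nQ^\kappa4^{-j}$, we have $\mathbb P(N_j\ge s)\le\binom ms(S_f4^{-j})^s\le(3S_fQ^{-\kappa})^s$. Hence $\mathbb P(\|z\|_0=s)\le(J+1)(3S_fQ^{-\kappa})^s$ for all $s\ge1$. Summing over $s$ gives the claim. ∎

Let $\mathcal Z$ be the set of $m\times K$ matrices with at most $\varepsilon nk$ non-zero entries, all in $Q^{-3}\mathbb Z\cap[0,Q]$. Then $|\mathcal Z|\le Q^{7\varepsilon nk}$. Put
$$t_1=nL^2Q^{-\kappa}=\sqrt n\,Q^{1/2-\kappa}.$$
Call $(A,B)$ *generic* if the following two properties hold.

**(G1)** $s_k(A)$ and $s_k(B)$ are at least $\theta L\sqrt n/10$.

**(G2)** Let $\Xi,\Xi'\in\mathcal Z$ have columns $\xi_\ell,\xi'_\ell$, and let $J\subset\{1,\dots,K\}$ satisfy $|J|\le n/10$. Let $\Pi$ and $\Pi'$ be the orthogonal projections with kernels spanned by $(\xi_\ell)_{\ell\in J}$ and $(\xi'_\ell)_{\ell\in J}$. For every such choice,
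$$\operatorname{rk}_{t_1}\Big(\Pi\Big(AB^\top-\sum_{\ell\notin J}\xi_\ell\xi_\ell'^\top\Big)\Pi'\Big)\ge(1-\kappa)k.\tag{14}$$

**Lemma 5.6.** *If the entries of $A$ and $B$ are i.i.d. uniform on $[\theta L/2,\theta L]$, then $(A,B)$ is generic with probability at least $1/2$.*

*Proof.* The entries of $A_c=A-\mathbb EA$ have standard deviation $v=\theta L/\sqrt{48}$. We use the following fact (Vershynin, 2012, Theorem 5.39). An $m\times k$ matrix with i.i.d. bounded centred entries of variance one has $s_k\ge\sqrt m-C\sqrt k-u$ with probability at least $1-2e^{-cu^2}$.

Projecting orthogonally to $\mathbf 1$ gives $s_k(A)\ge s_k(A_c)-\|A_c^\top\mathbf 1\|/\sqrt m$, and the last term has second moment $kv^2$. Since $k=o(n)$, (G1) holds with probability tending to one.

Now fix $(\Xi,\Xi',J)$, and let $w$ be the probability that (14) fails. Take an independent copy $(A^*,B^*)$, and put $Z=\Pi[A,A^*]$ and $Z'=\Pi'[B,-B^*]$. If (14) fails for both pairs, subtraction and (1) give
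$$\operatorname{rk}_{2t_1}(ZZ'^\top)<2k-2\kappa k .$$
Then $Z$ or $Z'$ has more than $\kappa k$ singular values $\le2\sqrt{t_1}$. Indeed, otherwise their truncated inverses would give
$$2k-2\kappa k\le\operatorname{rk}_{1/2}\big(Z^-Z(Z'^-Z')^\top\big)\le\operatorname{rk}_{2t_1}(ZZ'^\top).$$
Apply Lemma 5.4(b) to the matrices divided by $L$, with exponent $1$ in place of $\tau$ and $t=3Q^{-\kappa/2}$. It gives $w^2\le C^{nk}Q^{-\kappa^2mk/8}$, so $w\le C^{nk}Q^{-\kappa^2nk/20}$.

There are at most $2^nQ^{14\varepsilon nk}$ triples $(\Xi,\Xi',J)$, and $14\varepsilon<\kappa^2/20$. Hence (G2) also holds with probability tending to one. ∎

### 5.5 Lower bound for the Kullback–Leibler divergence

Let $\mathcal B$ be the set of matrices $X$ such that
$$\|X-M^1\|_{(k)}\le\sqrt k\,\Delta/8\tag{15}$$
for at least one generic pair $(A,B)$. The central estimate is that this whole union of balls has small mass.

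**Lemma 5.7.** *There is $c_2>0$, depending only on $\tau$, such that $\pi'(X\in\mathcal B)\le e^{-c_2nk\Lambda}$.*

*Proof.* We define three very likely events and show that they exclude $X\in\mathcal B$.

*Step 1: the three events.* Use Lemma 5.5 to write $\widetilde U_{1\ell}=z_\ell+e_\ell$ and $\widetilde V_{1\ell}=z'_\ell+e'_\ell$. Let $S$ index the $k$ largest scales, with ties broken by index, and put $W=X-U_SV_S^\top$.

Let $\Pi_W$ be the orthogonal projection of $\mathbb R^m$ whose kernel is spanned by the first $3k$ left singular vectors of the block row $W_{1\cdot}$. Define $\Pi'_W$ in the same way from $W_{\cdot1}^\top$. Consider the following events.

- **(E1)** $|R|\le4nk\Lambda/(c_1n')$.
- **(E2)** $\sum_\ell(\|z_\ell\|_0+\|z'_\ell\|_0)\le\varepsilon nk$.
- **(E3)** Each of $\Pi_W\widetilde U_{1S}$ and $\Pi'_W\widetilde V_{1S}$ has at most $\kappa k$ singular values $\le\sqrt m\,Q^{-\kappa}$.

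Under $\pi'$, their complements have probabilities at most
$$e^{-nk\Lambda},\qquad4^KQ^{-\kappa\varepsilon nk/2},\qquad C^{nk}Q^{-\tau\kappa^2mk/4}.$$
The first bound is (9). The second follows from Lemma 5.5 and Markov's inequality. For the third, condition on $\gamma$ and on the columns outside $S$, which fixes $W$, and apply Lemma 5.4(b). The sum is at most $e^{-c_2nk\Lambda}$, with $c_2$ depending only on $\tau$ and the numerical constant $\kappa$.

Assume from now on that the three events hold, and that (15) holds for a generic pair. By (E1) and (5), we have $|R|\le Ck\Lambda\le n/10$. By (6),
$$\|X-M^0\|_{(k)}\le2\sqrt k\,\Delta,\qquad\|X\|\le Q^2.\tag{16}$$

*Step 2: almost $k$ scales are large.* Let $S_0=\{\ell:\gamma_\ell>LQ^{-2\kappa}\}$. We claim that
$$|S_0|\ge(1-2\kappa)k.\tag{17}$$

Choose $a_\ell>0$ so that $u_\ell=a_\ell U_{1\ell}$ and $v_\ell=V_{1\ell}/a_\ell$ have the same norm. By non-negativity, this norm is at most $\|X\|^{1/2}\le Q$. Put $y_\ell=a_\ell\gamma_\ell z_\ell$ and $y'_\ell=\gamma_\ell z'_\ell/a_\ell$. Then
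$$X_{11}=\sum_{\ell\in R\cap S_0}u_\ell v_\ell^\top+\sum_{\ell\in R\setminus S_0}\big[y_\ell v_\ell^\top+(u_\ell-y_\ell)y_\ell'^\top\big]+\sum_{\ell\notin R}y_\ell y_\ell'^\top+E_1+E_2,$$
where
$$E_1=\sum_{\ell\in R\setminus S_0}\gamma_\ell^2e_\ell e_\ell'^\top,\qquad E_2=\sum_{\ell\notin R}(u_\ell v_\ell^\top-y_\ell y_\ell'^\top).$$

The sum of the singular values of $E_1$ is at most $|R|\,nL^2Q^{-2\kappa}\le Ck\Lambda Q^{-\kappa}t_1$. Hence $\operatorname{rk}_{t_1/4}(E_1)\le\kappa k/3$.

To control $E_2$ we use the zero blocks of $M^1$. By the definition of $R$, coordinatewise,
$$0\le\mu\sum_{\ell\notin R}\gamma_\ell U_{1\ell}\le X_{13}\mathbf 1/n'.$$
Since $M^1_{13}=0$, (15) gives $\|\sum_{\ell\notin R}\gamma_\ell U_{1\ell}\|\le C\sqrt{k\Lambda}$. The same holds for $V$. Entrywise,
$$0\le E_2\le\sum_{\ell\notin R}\gamma_\ell U_{1\ell}e_\ell'^\top+\sum_{\ell\notin R}\gamma_\ell e_\ell V_{1\ell}^\top .$$
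Row $i$ of the first sum has norm at most $\sqrt n\,Q^\kappa\sum_{\ell\notin R}\gamma_\ell U_{i\ell}$, and the columns of the second sum are bounded in the same way. Thus $\|E_2\|_F\le CQ^\kappa\sqrt{nk\Lambda}$. By (2),
$$\operatorname{rk}_{t_1/4}(E_2)\le Ck\Lambda Q^{4\kappa-1}\le\kappa k/3 .$$
By (15), the same bound holds for $E_0=AB^\top-X_{11}$.

Round the coordinates of $y_\ell$ and $y'_\ell$ down to multiples of $Q^{-3}$, and call the results $\xi_\ell$ and $\xi'_\ell$. By (E2), these are the columns of two matrices in $\mathcal Z$. We obtain
$$AB^\top-\sum_{\ell\notin R}\xi_\ell\xi_\ell'^\top=\sum_{\ell\in R\cap S_0}u_\ell v_\ell^\top+\sum_{\ell\in R\setminus S_0}\big[\xi_\ell v_\ell^\top+(u_\ell-y_\ell)\xi_\ell'^\top\big]+\sum_{i=0}^3E_i,$$
with a rounding error $\|E_3\|\le2K\sqrt n\,Q^{-2}\le t_1/4$.

Apply the projections of (G2) with $J=R$. They annihilate the second sum on the right. By (1) and (14), we get $(1-\kappa)k\le|S_0|+\kappa k$, which is (17).

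*Step 3: the large factors fill the zero block.* This is an approximate form of the Schur complement identity for matrices of rank $k$.

Write $Z=\mathsf O(t)$ if $\operatorname{rk}_{tQ^{j\kappa}}(Z)\le j\kappa k$ for a numerical integer $j$ that does not depend on $\kappa$. By (1),
$$\mathsf O(t)+\mathsf O(t')=\mathsf O(t\vee t'),\qquad\mathsf O(t)\,\mathsf O(t')=\mathsf O(tt').$$
We use these rules a fixed number of times, so all the integers $j$ that occur are bounded by a numerical constant $j_0\ge2$. We fix $\kappa=1/(4j_0)$.

By (2), (6) and (16),
$$X-M^0=\mathsf O(\sqrt n),\qquad A,B=\mathsf O(L\sqrt n),\qquad D=\mathsf O(n^{1/4}).$$
The matrix $M^0-U_SV_S^\top$ has rank at most $2k$. Hence $s_{3k+1}(W)\le s_{k+1}(X-M^0)\le2\Delta$, and so $\|\Pi_WW_{1\cdot}\|\le2\Delta$.

By (17), at most $2\kappa k$ indices of $S$ lie outside $S_0$. Use the truncated inverses provided by this fact and by (E3) to define
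$$P=\operatorname{Diag}(\gamma_S)^-\,(\Pi_W\widetilde U_{1S})^-\,\Pi_W .$$
It satisfies
$$\|P\|\le\frac{Q^{3\kappa}}{L\sqrt m},\qquad PU_{1S}=\mathrm{Id}+\mathsf O(0),\qquad PW_{1\cdot}=\mathsf O(1/L).$$
Define $P'$ in the same way from $V$, and put $F=PA$ and $F'=P'B$. These are $k\times k$ matrices, and both are $\mathsf O(1)$.

Multiply the identity $U_{1S}V_S^\top+W_{1\cdot}=AV^{0\top}+\mathsf O(\sqrt n)$ on the left by $P$, and argue symmetrically with $P'$. This gives
$$V_S=V^0F^\top+\mathsf O(1/L),\qquad U_S=U^0F'^\top+\mathsf O(1/L).\tag{18}$$
Applying $P$ to the first block of the second identity yields
$$FF'^\top=\mathrm{Id}+\mathsf O(Q^{-1/2}).$$

In particular, $\operatorname{rk}_{1/2}(FF'^\top)\ge k-j\kappa k$ and $\operatorname{rk}_{Q^{j\kappa}}(F')\le j\kappa k$ for a numerical $j$. By (1), all but at most $2j\kappa k$ singular values of $F$ exceed $Q^{-j\kappa}/2$. As $F$ is square, it has a truncated inverse $F^-=\mathsf O(1)$ with $F^-F=\mathrm{Id}+\mathsf O(0)$. We may therefore reverse the product:
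$$F'^\top F=F^-(FF'^\top)F+\mathsf O(0)=\mathrm{Id}+\mathsf O(Q^{-1/2}).$$
The second blocks of (18) now give
$$U_{2S}V_{2S}^\top=DF'^\top FD^\top+\mathsf O(n^{1/4}/L)=DD^\top+\mathsf O(\sqrt n\,Q^{-1/4}).$$

Since $j_0\kappa=1/4$, the last error is the sum of a matrix of rank at most $k/4$ and a matrix of norm at most $\sqrt n\le\Delta/4$. By (6), the matrix $\Omega^\top U_{2S}V_{2S}^\top\Omega$ has at least $3k/4$ singular values $\ge\Delta/4$.

The other factors cannot cancel this block, because they are non-negative, and so is $\Omega$. Using $M^1_{22}=0$, we conclude that
$$\frac{\sqrt3}8\sqrt k\,\Delta\le\|\Omega^\top U_{2S}V_{2S}^\top\Omega\|_F\le\|\Omega^\top X_{22}\Omega\|_F\le\|X-M^1\|_{(k)}.$$
This contradicts (15). ∎

**Lemma 5.8.** *Let $c_0=\min(c_2,\lambda/1024)$. There is a pair $(A,B)$ such that*
$$\mathcal K(\mathbb P_{M^1},\mathbb P_{\pi'})\ge(m-k+c_0n)k\Lambda-Cnk .$$

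*Proof.* Let $\mathcal A(A,B)=\{y:\|y-M^1\|\le3\sigma\sqrt n\}$. We use the standard bound $\mathbb E\|\mathcal E^+\|\le2\sigma\sqrt n$, which also gives $\mathbb E\|\mathcal E^+\|_{(k)}\le2\sigma\sqrt{nk}\le\sqrt k\,\Delta/32$. By Gaussian concentration for Lipschitz functions,
$$\mathbb P_{M^1}(\mathcal A(A,B))\ge1-e^{-n/2},\qquad\mathbb P\big(\|\mathcal E^+\|_{(k)}>\sqrt k\,\Delta/16\big)\le e^{-\lambda nk\Lambda/1024}.\tag{19}$$

Draw $(A,B)$ as in Lemma 5.6. For a fixed matrix $y$, let $\varphi(y)$ be the probability that $(A,B)$ is generic and $y\in\mathcal A(A,B)$.

Let $\Pi_y$ be the orthogonal projection whose kernel is spanned by the first $k$ left singular vectors of the block $y_{11}$. On the event defining $\varphi(y)$, we have $s_{k+1}(y_{11})\le3\sigma\sqrt n$, and so $\|\Pi_yAB^\top\|\le6\sigma\sqrt n$. By (G1), $\|\Pi_yA\|\le C/L$. Every column of $A/L$ thus lies within distance $CQ^{-1/2}\sqrt m$ of a $k$-dimensional subspace determined by $y$. The same holds for $B/L$. Lemma 5.4(a), applied with exponent $1$ to these $2k$ independent columns, gives
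$$\varphi(y)\le C^{nk}Q^{-(m-k)k}.$$

Next, $3\sigma\sqrt{nk}\le\sqrt k\,\Delta/16$ for large $n$. So $\varphi(X+\mathcal E^+)=0$ unless $X\in\mathcal B$ or $\|\mathcal E^+\|_{(k)}>\sqrt k\,\Delta/16$. By Fubini's theorem, Lemma 5.7 and (19),
$$\mathbb E_{A,B}\big[\mathbf 1_{\text{generic}}\,\mathbb P_{\pi'}(\mathcal A(A,B))\big]=\int\varphi\,d\mathbb P_{\pi'}\le2C^{nk}e^{-(m-k+c_0n)k\Lambda}.$$
By Lemma 5.6, for some generic pair, $\mathbb P_{\pi'}(\mathcal A(A,B))$ is at most twice the right side.

For this pair, the data processing inequality gives
$$\mathcal K(\mathbb P_{M^1},\mathbb P_{\pi'})\ge(1-e^{-n/2})\log\frac1{\mathbb P_{\pi'}(\mathcal A(A,B))}-\log2 .$$
Since $nk\Lambda\le n^2$, the lemma follows. ∎

### 5.6 Conclusion

The constant $c_0$ does not depend on $\eta$, so we may fix $\eta=c_0/20$. Take the pair given by Lemma 5.8, and write $b=b_r(L)$.

We have $\langle G,M^1\rangle_F=0$ and $\|G\|_F=T/(\mu^2n')\le C\sqrt{nk\Lambda}$. Lemma 5.1(c) therefore gives
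$$\Phi_\pi(M^1)\ge\log(1/p)+(m-k+c_0n)k\Lambda-Cnk-Cb\sqrt{nk\Lambda}.$$
Subtract the bound of Lemma 5.3, and use Lemma 5.1(a) with (7):
$$b\sqrt{3nk\Lambda}\ge\Big(c_0-4\eta-\frac kn-\frac C\Lambda\Big)nk\Lambda-Cb\sqrt{nk\Lambda}.$$
The bracket is at least $c_0/2$ for $n\ge n_0$. So in each of the cases (i), (ii) and (iii), condition (5) implies
$$b_r(L)^2\ge c\,nk\Lambda.\tag{20}$$

*Proof of Theorems 1 and 2.* The quantity $b_r(L)$ is non-decreasing in $L$. If $\log(nL^4)>c_*n$, decrease $L$ until equality holds. Let $k$ be the largest admissible integer not exceeding $\min(r/2,\,c_*n/\Lambda)$. Then (5) holds and, in terms of the original $L$,
$$k\Lambda\ge\tfrac1{14}\min(r\log(nL),\,c_*n).$$
Both theorems follow from (20). ∎

*Proof of Theorem 3.* Put $\omega=K^{6/5}n^{2/5}$. For the upper bounds we use the inequality of Dalalyan and Tsybakov (2008), as stated in Theorem 2 of Alquier and Guedj (2017): for $\lambda=1/4$ and every $\rho$,
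$$\mathbb E\|\widehat M_\lambda-M\|_F^2\le\int\|X-M\|_F^2\,d\rho+4\mathcal K(\rho,\pi).$$

For $M=0$, let $\rho$ be the prior conditioned on $\gamma_\ell\le x:=(Kn^2)^{-1/5}$ for all $\ell$. The divergence is at most $CK/x=C\omega$. As in (13), the integral is at most $S_f^2n^2K^2x^4=S_f^2\omega$. So the risk at zero is at most $C\omega$, and so is $\Phi_\pi(0)$, by Lemma 5.1(b).

For $M=U^0V^{0\top}\in\mathcal M_r(1)$, treat the last $K-r$ factors in the same way. For the first $r$, condition the scales on $[1,2]$, and draw the entries uniformly on $[U^0_{i\ell},U^0_{i\ell}+1/n]$ and $[V^0_{j\ell},V^0_{j\ell}+1/n]$. These factors add at most $Cnr\log n$ to the divergence, and their sum is within $3r$ of $M$ in Frobenius norm. Hence $\mathcal R_r(1)\le C(nr\log n+\omega)$.

For the lower bound at zero, apply Lemma 5.1(c) with
$$G=\frac T{(\mu n)^2}\mathbf 1\mathbf 1^\top,\qquad g=\langle G,X\rangle_F,\qquad T=C_*n\sqrt\omega .$$
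Here $T^{1/3}=o(n)$ and $KT^{1/3}=C_*^{1/3}\omega$. The bound (8) for full columns, together with (11), gives
$$p\le(\chi(T)+2e^{-c_1n})^K\le2^K\exp(-cC_*^{1/3}\omega).$$
Since $K\le\omega$, a large enough constant $C_*$ ensures that $\log(1/p)-\Phi_\pi(0)\ge\omega$. Thus $\|G\|_F\|\mathbb E\widehat M_\lambda\|_F\ge\omega$. As $\|G\|_F=C_*\sqrt\omega/\mu^2$, the squared bias at zero is at least $c\,\omega$.

Finally, choose $k$ as in the preceding proof with $L=1$, so that $nk\Lambda\asymp nr\log n$. If $\omega>nk\Lambda$, the matrix $M=0$ gives the required lower bound on $\mathcal R_r(1)$. Otherwise we are in case (iii), and (20) gives it. ∎
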